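# A SHORT PROOF OF THE OPTIMALITY CONDITIONS FOR MAXIMIZERS OF THE DIVERGENCE FROM AN EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

Matúš found first order necessary conditions for a probability measure to maximize the information divergence from an exponential family on a finite set. All of them, including those for maximizers with no projection in the family, are derived here from one elementary inequality. The inequality arises when the maximizer and its generalized projection are perturbed simultaneously. The same device gives a short proof of his boundary expansion of the conjugate of a log-Laplace transform with finite support, and hence of his formulas for the directional derivatives of the divergence.

*Keywords:* information divergence, exponential family, information projection, optimality conditions, log-Laplace transform, directional derivatives

*AMS Subject Classification:* 94A17, 62B10, 52A20

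## 1. INTRODUCTION

Fix a nonempty finite set $Z$, a strictly positive measure $\nu$ on $Z$ and a mapping $f\colon Z\to\mathbb R^d$. They determine the *exponential family* $\mathcal E$ of the probability measures (pm's)

$$Q_\theta(z)=e^{\langle\theta,f(z)\rangle-\Lambda(\theta)}\,\nu(z),\qquad \Lambda(\theta)=\ln\sum_{z\in Z}e^{\langle\theta,f(z)\rangle}\nu(z),\qquad\theta\in\mathbb R^d .$$

For a real function $W$ on $Z$ and $B\subseteq Z$ put $W(B)=\sum_{z\in B}W(z)$ and $m(W)=\sum_{z\in Z}W(z)f(z)$. If $P$ is a pm, $m(P)$ is called its *mean* and $s(P)$ denotes its support. The *information divergence* is $D(P\|\nu)=\sum_{z\in s(P)}P(z)\ln\frac{P(z)}{\nu(z)}$, and $D(P\|\mathcal E)$ is the infimum of $D(P\|Q)$ over $Q\in\mathcal E$.

Since $D(P\|Q_\theta)=D(P\|\nu)-\langle\theta,m(P)\rangle+\Lambda(\theta)$,

$$D(P\|\mathcal E)=D(P\|\nu)-\Lambda^*(m(P)),\tag{1}$$

where $\Lambda^*(y)=\sup_\theta[\langle\theta,y\rangle-\Lambda(\theta)]$ is the conjugate of $\Lambda$. As $D(Q\|\mathcal E)\ge0$ for every pm $Q$, it follows that $\Lambda^*(m(Q))\le D(Q\|\nu)$. Hence

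$$D(P\|\mathcal E)\ \ge\ D(P\|\nu)-D(Q\|\nu)\qquad\text{whenever } m(Q)=m(P).\tag{2}$$

The problem of maximizing $D(\cdot\|\mathcal E)$ is due to Ay [2]. Its first order conditions were established in general by Matúš [5, Theorem 5.1], and they underlie the algorithms of [1, 8]. His proof computes all directional derivatives of $D(\cdot\|\mathcal E)$ from an expansion of $\Lambda^*$ at the boundary of its domain. That expansion takes twelve lemmas and corollaries on auxiliary faces, separating hyperplanes, generalized maximum likelihood estimates and convergence of parameters.

The present proof avoids this analysis. To disprove maximality only a lower bound on $D(\cdot\|\mathcal E)$ is needed, and (2) supplies one that is tight when $Q$ is the generalized projection of $P$. So $P$ and its projection are moved along two straight lines, keeping their means equal. Three choices of the lines give the three optimality conditions. Related arguments from [7, 8, 9] are discussed in Section 5.

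Section 2 contains the tools. The main result, Theorem 5.1, is proved in Section 5 from Section 2 alone. The expansion of $\Lambda^*$ and the directional derivatives are no longer needed for it, but they are recovered too, in Sections 3, 4 and 6. Theorems 3.1, 4.1 and 5.1 are the theorems with the same numbers in [5]. The contribution lies in the proofs, which use no result of that paper.

## 2. PRELIMINARIES

The *truncation* $Q^B$ of a pm $Q$ to a set $B$ with $Q(B)>0$ is $Q$ conditioned on $B$. Let $K$ be the convex hull of $f(Z)$. Throughout, $a$ is a point of $K$, $F$ is the face of $K$ having $a$ in its relative interior, and

$$A=f^{-1}(F),\qquad Y=Z\setminus A,\qquad L=\operatorname{span}\{f(z)-f(z')\colon z,z'\in A\}.$$

The following fact is classical, see [3, 4]. A proof is included for completeness.

**Fact 2.1.** Exactly one pm $\Pi$ with mean $a$ has the form $Q_\vartheta^A$. It belongs to the closure of $\mathcal E$ and satisfies $D(\Pi\|\nu)=\Lambda^*(a)$. Moreover, $D(P\|\Pi)=D(P\|\mathcal E)$ for each pm $P$ with mean $a$.

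*Proof.* All pm's with mean $a$ sit on $A$, and one of them is positive on $A$. Let $\Pi$ minimize $D(\cdot\|\nu)$ among them. It is positive on $A$ because $t\ln t$ has slope $-\infty$ at $0$. Lagrange multipliers then give $\Pi=Q_\vartheta^A$ for some $\vartheta$.

Take $\tau$ such that $\langle\tau,\cdot\rangle$ is maximized over $K$ exactly on $F$. Then $Q_{\vartheta+t\tau}\to\Pi$ as $t\to\infty$. Thus $D(\Pi\|\mathcal E)=0$, and $D(\Pi\|\nu)=\Lambda^*(a)$ by (1).

If $\Pi'=Q_\theta^A$ has mean $a$, then $\ln(\Pi'/\nu)$ is affine in $f$ on $A$. Hence $D(P\|\Pi')=D(P\|\nu)-D(\Pi'\|\nu)$ for each $P$ with mean $a$. The choice $P=\Pi$ gives $D(\Pi\|\Pi')\le0$, so $\Pi'=\Pi$. The last assertion now follows from (1). □

The pm $\Pi$ is the *generalized rI-projection* to $\mathcal E$ of any $P$ with mean $a$. It lies in $\mathcal E$ if and only if $Y=\emptyset$. Let

$$\Xi=\{\theta\colon Q_\theta^A=\Pi\}=\vartheta+L^\perp .$$

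If $Y\ne\emptyset$, let $C$ be the convex hull of $f(Y)$, and put $C_+=C+L$ and

$$\mathcal E^\Pi=\{Q_\theta^Y\colon\theta\in\Xi\},\qquad \Lambda_Y(\theta)=\ln\sum_{z\in Y}e^{\langle\theta,f(z)\rangle}\nu(z),\qquad \Psi^*(x)=\sup_{\theta\in\Xi}\,[\langle\theta,x\rangle-\Lambda_Y(\theta)].$$

The computation behind (1) also gives

$$D(R\|\mathcal E^\Pi)=D(R\|\nu)-\Psi^*(m(R))\qquad\text{for pm's $R$ sitting on } Y.\tag{3}$$

On $A$ one has $\Pi=e^{\ell\circ f}\nu$ for an affine function $\ell=\langle\vartheta,\cdot\rangle-c$. Replacing $\nu$ by $e^{\ell\circ f}\nu$ on all of $Z$ does not change $\mathcal E$, $\Pi$ or $\mathcal E^\Pi$, and it subtracts $\ell$ from both $\Lambda^*$ and $\Psi^*$. After this *normalization*,

$$\nu=\Pi\ \text{ on } A,\qquad \Xi=L^\perp,\qquad\Lambda^*(a)=0.\tag{4}$$

Write $D_B(W)=\sum_{z\in B}W(z)\ln\frac{W(z)}{\nu(z)}$ when $W\ge0$ on $B$, with $0\ln0=0$. Put

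$$h(\varepsilon)=\varepsilon\ln\varepsilon+(1-\varepsilon)\ln(1-\varepsilon)=\varepsilon\ln\varepsilon-\varepsilon+O(\varepsilon^2).$$

All expansions are for $\varepsilon\downarrow0$. The next lemma is the Taylor expansion of [5, Lemma 4.2], except that $W$ may take negative values.

**Lemma 2.2.** Let $M$ be a pm, $B=Z\setminus s(M)$, and $W$ a real function with $W(Z)=1$ and $W\ge0$ on $B$. For small $\varepsilon>0$, $(1-\varepsilon)M+\varepsilon W$ is a pm and

$$D((1-\varepsilon)M+\varepsilon W\|\nu)=D(M\|\nu)+W(B)\,h(\varepsilon)+\varepsilon\,T(M,W)+O(\varepsilon^2),$$

where $T(M,W)=D_B(W)+\sum_{z\in s(M)}[W(z)-M(z)]\ln\frac{M(z)}{\nu(z)}$.

*Proof.* The points of $B$ contribute exactly $W(B)\,\varepsilon\ln\varepsilon+\varepsilon D_B(W)$. The points of $s(M)$ contribute

$$D(M\|\nu)+\varepsilon\sum_{z\in s(M)}[W(z)-M(z)]\Big[1+\ln\frac{M(z)}{\nu(z)}\Big]+O(\varepsilon^2),$$

and $W-M$ sums to $-W(B)$ over $s(M)$. □

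In particular, under (4), if $W(Z)=1$ and $W\ge0$ on $Y$, then

$$D((1-\varepsilon)\Pi+\varepsilon W\|\nu)=W(Y)\,h(\varepsilon)+\varepsilon D_Y(W)+O(\varepsilon^2).\tag{5}$$

**Lemma 2.3.** Assume (4) and $Y\neq\emptyset$. For each $x\in C_+$ there is a real function $W$, nonnegative on $Y$, with $W(Z)=W(Y)=1$, $m(W)=x$ and $D_Y(W)=\Psi^*(x)$.

*Proof.* Let $\pi$ be the orthogonal projection onto $L^\perp$. The family on $Y$ determined by $\nu$ and $\pi\circ f$ has the log-Laplace transform $\Lambda_Y\circ\pi$, whose conjugate at $\pi x$ equals $\Psi^*(x)$. Apply Fact 2.1 to this family and the point $\pi x\in\pi C$. It gives a pm $S$ on $Y$ with $x-m(S)\in L$ and $D(S\|\nu)=\Psi^*(x)$. By the definition of $L$, $x-m(S)=m(w)$ for some $w$ that vanishes on $Y$ and has $w(A)=0$. Take $W=S+w$. □

## 3. CONJUGATE OF THE LOG-LAPLACE TRANSFORM

Suppose $Y\ne\emptyset$. Since $f(z)-a\in L$ for $z\in A$, every pm $Q$ with $\delta=Q(Y)>0$ satisfies

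$$a+\tfrac1\delta\,(m(Q)-a)\ \in\ m(Q^Y)+L\ \subseteq\ C_+ .\tag{6}$$

Thus, for $b\in K\setminus F$, the ray from $a$ through $b$ meets $C_+$. The set $C_+=\pi^{-1}(\pi C)$ is closed. It does not contain $a$, because the vector $\tau$ from the proof of Fact 2.1 is orthogonal to $L$ and $\langle\tau,\cdot\rangle<\langle\tau,a\rangle$ on $C$. Hence there is a least $t_{ab}>0$ such that $x_{ab}=a+t_{ab}(b-a)$ lies in $C_+$. By Lemma 2.3, $\Psi^*(x_{ab})$ is finite.

**Theorem 3.1.** For $a$ in the relative interior of a face $F$ of $K$ and $b\in K\setminus F$,

$$\Lambda^*(a+\varepsilon\,t_{ab}(b-a))=\Lambda^*(a)+h(\varepsilon)+\varepsilon\,[\Psi^*(x_{ab})-\Lambda^*(a)]+o(\varepsilon).$$

The proof is in Section 6. A finitely supported measure on $\mathbb R^d$, the setting of [5, Theorem 3.1], is covered by taking its support for $Z$ and the identity for $f$. Other limits along such segments are studied in [6].

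## 4. DIRECTIONAL DERIVATIVES

Let $P$ and $R$ be pm's with means $a$ and $b$. Put $r=R(Z\setminus s(P))$ and $T=T(P,R)$, and let $\vartheta\in\Xi$. The deduction of the next theorem from Theorem 3.1 follows [5].

**Theorem 4.1.** The one-sided derivative of $D(\cdot\|\mathcal E)$ at $P$ in the direction $R-P$ exists and equals

$$\begin{cases}
T-\langle\vartheta,b-a\rangle, & b\in F,\ r=0,\\
-\infty, & b\in F,\ r>0,\\
+\infty, & b\notin F,\ rt_{ab}<1,\\
-\infty, & b\notin F,\ rt_{ab}>1,\\
T-r\,[\Psi^*(x_{ab})-\Lambda^*(a)+\ln r], & b\notin F,\ rt_{ab}=1.
\end{cases}$$

In the first case the derivative is two-sided.

*Proof.* By (1) and Lemma 2.2, the increment of $D(\cdot\|\mathcal E)$ equals $r\,h(\varepsilon)+\varepsilon T-\Delta+O(\varepsilon^2)$, where $\Delta=\Lambda^*(a+\varepsilon(b-a))-\Lambda^*(a)$.

Let $b\in F$. Under (4), $\Delta\ge0$ by Fact 2.1, since pm's with means in $F$ sit on $A$, where $\nu=\Pi$. Also $\Delta\le O(\varepsilon^2)$, by (5) with $W=R$. Undoing the normalization gives $\Delta=\varepsilon\langle\vartheta,b-a\rangle+O(\varepsilon^2)$.

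Let $b\notin F$ and $t=t_{ab}$. Theorem 3.1, with $\varepsilon/t$ in place of $\varepsilon$, gives

$$\Delta=\tfrac1t\,h(\varepsilon)+\tfrac\varepsilon t\,[\Psi^*(x_{ab})-\Lambda^*(a)-\ln t]+o(\varepsilon).$$

All five values follow because $h(\varepsilon)/\varepsilon\to-\infty$. In the first case a small multiple of $P-R$ is also a feasible direction, and the value is linear in the direction. □

## 5. OPTIMALITY CONDITIONS

**Theorem 5.1.** Let $P$ be a maximizer, global or local, of $D(\cdot\|\mathcal E)$, and let $\Pi$ be its generalized rI-projection to $\mathcal E$. Then

(i) $P=\Pi^{s(P)}$.

If moreover $s(\Pi)\ne Z$, then

(ii) the images of $s(\Pi)$ and $Z\setminus s(\Pi)$ under $f$ lie in two distinct parallel hyperplanes, and

(iii) for $\mathcal E^\Pi=\{Q^{Z\setminus s(\Pi)}\colon Q\in\mathcal E,\ Q^{s(\Pi)}=\Pi\}$,

$$D(P\|\mathcal E)\ \ge\ \max\{D(R\|\mathcal E^\Pi)\colon R\text{ is a pm sitting on } Z\setminus s(\Pi)\}.\tag{7}$$

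**Remark 5.2.** For $\Pi\in\mathcal E$, condition (i) is due to Ay [2]. Rauh and Matúš [9, Theorem 3.2] prove an extension of (i) to Bregman families by differentiating the conjugate inside the face $F$.

**Remark 5.3.** The closest earlier argument is that of Rauh [8]. Taking (i) from [5], he transfers the problem to the maximization of an auxiliary function of the vectors $u$ with $u(Z)=0$ and $m(u)=0$, and derives first order conditions for that function. The two problems are compared further in [7]. Two ingredients of the proof below occur in [8]: the bound (2), in his formula (20), and the change of sign in front of an $\varepsilon\ln\varepsilon$ term, in his Proposition 6. Inequality (7) is not treated in [8]. Here (2) is applied directly to perturbations of the pair $(P,\Pi)$. This needs neither the auxiliary problem nor prior knowledge of (i), and it yields (7) as well.

*Proof of Theorem 5.1.* Let $a=m(P)$, so that $s(P)\subseteq s(\Pi)=A$, and assume (4). Then $D(P\|\mathcal E)=D(P\|\Pi)=D(P\|\nu)$.

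Consider any pm $R$ and any real function $W$ with

$$W(Z)=1,\qquad m(W)=m(R),\qquad W\ge0\ \text{ on } Y.$$

For small $\varepsilon>0$, $P_\varepsilon=(1-\varepsilon)P+\varepsilon R$ and $\Pi_\varepsilon=(1-\varepsilon)\Pi+\varepsilon W$ are pm's with the same mean. By maximality and (2),

$$D(P\|\nu)\ \ge\ D(P_\varepsilon\|\mathcal E)\ \ge\ D(P_\varepsilon\|\nu)-D(\Pi_\varepsilon\|\nu).$$

Expand the right-hand side by Lemma 2.2 and (5), and divide by $\varepsilon$:

$$\big[R(Z\setminus s(P))-W(Y)\big]\,\frac{h(\varepsilon)}{\varepsilon}+T(P,R)-D_Y(W)\ \le\ O(\varepsilon).\tag{8}$$

It remains to choose $R$ and $W$.

(i) Let $R=W$ be the point mass at $z\in s(P)$. Then (8) says $\ln\frac{P(z)}{\Pi(z)}\le D(P\|\Pi)$. The right-hand side is the $P$-average of the left-hand side, so equality holds for all $z\in s(P)$. Thus $P$ is proportional to $\Pi$ on $s(P)$.

(ii) Let $u$ be any real function with $u(Z)=0$ and $m(u)=0$. Take $R$ uniform on $Y$ and $W=R+\sigma u$, with $|\sigma|$ so small that $W\ge0$ on $Y$. The bracket in (8) equals $-\sigma u(Y)$. It cannot be negative, since $h(\varepsilon)/\varepsilon\to-\infty$. Both signs of $\sigma$ are allowed, so $u(Y)=0$.

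By linear algebra, the indicator of $Y$ is therefore a linear combination of the constant $1$ and the coordinates of $f$. In other words, some affine function on $\mathbb R^d$ equals $0$ on $f(A)$ and $1$ on $f(Y)$. Its level sets at $0$ and $1$ are the required hyperplanes.

(iii) Let $R$ be any pm sitting on $Y$, and take $W$ from Lemma 2.3 with $x=m(R)$. The bracket in (8) vanishes, $T(P,R)=D(R\|\nu)-D(P\|\mathcal E)$ and $D_Y(W)=\Psi^*(m(R))$. By (3), inequality (8) becomes $D(R\|\mathcal E^\Pi)\le D(P\|\mathcal E)$. The maximum in (7) is attained because $D(\cdot\|\mathcal E^\Pi)$ is an infimum of continuous functions on a simplex. □

## 6. PROOF OF THEOREM 3.1

Write $x=x_{ab}$ and $b_\varepsilon=(1-\varepsilon)a+\varepsilon x$. The assertion is unaffected when one affine function is subtracted from both $\Lambda^*$ and $\Psi^*$, so (4) may be assumed. The claim is then

$$\Lambda^*(b_\varepsilon)=h(\varepsilon)+\varepsilon\Psi^*(x)+o(\varepsilon).$$

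*Upper bound.* With $W$ from Lemma 2.3, the pm $(1-\varepsilon)\Pi+\varepsilon W$ has mean $b_\varepsilon$. By (5),

$$\Lambda^*(b_\varepsilon)\le h(\varepsilon)+\varepsilon\Psi^*(x)+O(\varepsilon^2).$$

*Lower bound.* For small $\varepsilon>0$ the point $b_\varepsilon$ lies in $K\setminus F$. Fact 2.1 gives a pm $Q$ with mean $b_\varepsilon$ and $D(Q\|\nu)=\Lambda^*(b_\varepsilon)$, and necessarily $\delta=Q(Y)>0$. By (6),

$$a+\tfrac\varepsilon\delta\,(x-a)\ \in\ m(Q^Y)+L\ \subseteq\ C_+ .\tag{9}$$

Since $x$ is the first point of $C_+$ on this ray, $\delta\le\varepsilon$.

Fix $\theta\in L^\perp$. Splitting the sum over $A$ and $Y$ gives

$$\begin{aligned}
\Lambda^*(b_\varepsilon)&=h(\delta)+(1-\delta)\,D(Q^A\|\Pi)+\delta\,D(Q^Y\|\nu)\\
&\ge h(\delta)+\delta\,[\langle\theta,m(Q^Y)\rangle-\Lambda_Y(\theta)]\\
&=h(\delta)+\delta\,[\langle\theta,a\rangle-\Lambda_Y(\theta)]+\varepsilon\,\langle\theta,x-a\rangle .
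\end{aligned}$$

The inequality uses $D(Q^A\|\Pi)\ge0$ and $D(Q^Y\|Q_\theta^Y)\ge0$, and the last equality uses (9).

Because $h'(\delta)\to-\infty$ as $\delta\downarrow0$, the last line is decreasing in $\delta$ on an interval $(0,\varepsilon_\theta]$ that does not depend on $\varepsilon$. For small $\varepsilon\le\varepsilon_\theta$ one may therefore replace $\delta$ by $\varepsilon$, which gives

$$\Lambda^*(b_\varepsilon)\ge h(\varepsilon)+\varepsilon\,[\langle\theta,x\rangle-\Lambda_Y(\theta)].$$

As $\theta\in L^\perp=\Xi$ was arbitrary, $\liminf_{\varepsilon\downarrow0}\,[\Lambda^*(b_\varepsilon)-h(\varepsilon)]/\varepsilon\ge\Psi^*(x)$. This matches the upper bound. □
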